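# Query-Optimal Estimation of Sparse Shapley Values via Truncated Importance Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Parada et al. [2026] estimate an $s$-sparse Shapley vector on $n$ players, to relative error $\epsilon$ in the Kernel SHAP objective, from $O(\epsilon^{-1}s^2\log(en/s)\log n)$ evaluations. They leave open whether the quadratic dependence on $s$ is necessary. We determine the non-adaptive query complexity of this problem. For $s\ge2$, constant confidence and $2^{-\sqrt n}\le\epsilon\le\epsilon_0$, where $\epsilon_0$ is a universal constant, it is
$$\Theta\Big(\frac{s}{\epsilon}\,\log\frac{en}{s}\,\log\Big(2+\frac{\log(1/\epsilon)}{s}\Big)\Big).$$
The last factor is constant unless $\epsilon$ is exponentially small in $s$, and the remaining factors are necessary even for adaptive estimators. Our estimator runs in polynomial time and has a best-$s$-term guarantee on every game. If all but $s$ players are dummies, we show that adaptivity lowers the cost to $O(s/\epsilon+s\log n)$, and we prove a matching lower bound for $s\le n^{0.99}$ and $2^{-s/8}\le\epsilon\le\epsilon_0$.

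## 1 Introduction

Shapley values are a standard way to divide a model's prediction among its input features. For a value function $v:2^{[n]}\to\mathbb R$, player $i$ receives
$$\phi_i=\frac1n\sum_{S\subseteq[n]\setminus\{i\}}\frac{v(S\cup\{i\})-v(S)}{\binom{n-1}{|S|}}.\tag{1}$$
Each evaluation of $v$ requires running a model, so estimators are judged by the number of evaluations they use.

Leverage SHAP [Musco and Witter, 2025] achieves relative error $\epsilon$ with $O(n\log n+n/\epsilon)$ evaluations. When $\phi$ has at most $s$ nonzero entries, Parada et al. [2026, Theorem 6] obtain the same guarantee with probability $1-\delta$ from
$$O\Big(\frac{s^2}{\epsilon}\log\frac{en}{s}\,\log(2n)\,\log\frac2\delta\Big)$$
evaluations. This helps only when $s$ is below $\sqrt n$. We ask for the true cost of the sparse problem. Throughout, write
$$\ell=\log\frac{en}{s},\qquad \tau=1+\frac1s\log\frac1\epsilon,\qquad \Lambda=1+\log\tau .$$

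**Our Contributions.**

- We give a non-adaptive estimator that uses $O(\epsilon^{-1}s\ell\Lambda\log(2/\delta))$ evaluations (Theorem 5). This saves a factor $s\log(2n)/\Lambda$.
- The estimator needs no sparsity assumption, because it competes with the best $s$-sparse vector on every game. It runs in polynomial time, without the additive error of the polynomial-time variant of Parada et al.
- When only $s$ players affect $v$, an adaptive estimator needs $O(s/\epsilon+s\log n)$ evaluations (Theorem 6).
- We prove matching lower bounds (Theorem 7). In particular, no non-adaptive estimator can avoid the factor $\Lambda$.

For constant $\delta$ and $2^{-s/8}\le\epsilon\le\epsilon_0$, the results are as follows.

| Promise | Parada et al. | Non-adaptive | Adaptive |
|---|---|---|---|
| $\phi$ is $s$-sparse | $O(s^2\ell\log n/\epsilon)$ | $\Theta(s\ell/\epsilon)$ | $\Theta(s\ell/\epsilon)$ |
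| $v$ depends on $s$ players | $O(s^2\ell\log n/\epsilon)$ | $\Theta(s\ell/\epsilon)$ | $\Theta(s/\epsilon+s\log n)$ for $s\le n^{0.99}$ |

**Related Work. Shapley value estimation.** The closest work is that of Parada et al. [2026], who list both the gap between $s$ and $s^2$ and the extension to compressible vectors as open problems. Jia et al. [2019] apply compressed sensing to Shapley values. Lin et al. [2022] run the Lasso on coalitions with a random inclusion probability. They obtain additive error from $C(\epsilon,\delta)\,s\log n$ evaluations of a bounded monotone game, and our warm start uses a similar design. Our correction step is a truncated form of the unbiased estimators of Covert and Lee [2021] and Chen et al. [2025]. Applying such an estimator to the residual of a fit follows Witter et al. [2025]. Karakaya and Ercetin [2026] prove a converse for support recovery in a noisy-channel model, whereas our lower bounds allow exact evaluations.

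**Sparse recovery and juntas.** Truncation and the top-$s$ norm are established tools in sparse mean estimation [Diakonikolas et al., 2022]. Keeping $2s$ coordinates to obtain a factor $1+\epsilon$ comes from Price and Woodruff [2011]. Binary search for relevant variables and random partitions are standard in junta learning and testing [Blum et al., 1995; Fischer et al., 2004; Blais, 2009].

## 2 Preliminaries

The letters $c,C$ denote positive universal constants that may change between occurrences, and $\|\cdot\|$ is the Euclidean norm. Let $n\ge2$ and $1\le s\le n$. Subtracting a constant, we assume $v(\emptyset)=0$, and we put $\Delta=v([n])$. A vector $x$ is *efficient* if $\langle x,\mathbf 1\rangle=\Delta$, and $\Pi$ is the Euclidean projection onto efficient vectors. We identify $x$ with the game $x(S)=\sum_{i\in S}x_i$.

**The regression view.** Call a game $u$ *centered* if $u(\emptyset)=u([n])=0$. Let $z_S$ be the indicator vector of $S$, and let $\mathbb E_k$ average over sets of size $k$. Put $a_S=z_S-\frac{|S|}n\mathbf 1$ and $\omega_k=\frac n{k(n-k)}$, so that $\|a_S\|^2=1/\omega_{|S|}$. For centered $u$, define $\|u\|_\omega$ and collect terms in (1):
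$$\|u\|_\omega^2:=\sum_{k=1}^{n-1}\omega_k\mathbb E_k u^2,\qquad \phi(u)=\sum_{k=1}^{n-1}\omega_k\mathbb E_k[u\,a_S].\tag{2}$$
The loss of an efficient $x$ is $\mathcal L(x)=\|v-x\|_\omega^2$. This is $n$ times the Kernel SHAP objective $\|\mathbf Zx-\mathbf y\|^2$ used by Parada et al. Write $r=v-\phi$ and $R^2=\mathcal L(\phi)$.

**Product measures.** Under $\mathbb E^p$, each player joins $S$ independently with probability $p$. Put $\zeta=p(1-p)$ and $\xi=z_S-p\mathbf 1$. As in Owen [1972], Beta integrals turn (2) into
$$\|u\|_\omega^2=\int_0^1\mathbb E^p[u^2]\frac{dp}\zeta,\qquad\phi(u)=\int_0^1\mathbb E^p[u\,\xi]\frac{dp}\zeta.\tag{3}$$
For $h\in\mathbb R^n$ let $u_h(p,S)=r(S)+\langle h,\xi\rangle$. Since $\phi(r)=0$ and $\mathbb E^p\xi\xi^\top=\zeta I$,
$$\int_0^1\mathbb E^p[u_h^2]\frac{dp}\zeta=R^2+\|h\|^2,\qquad\int_0^1\mathbb E^p[u_h\xi]\frac{dp}\zeta=h.\tag{4}$$
For a known $x$, the value $u_{\phi-x}=v(S)-p\Delta-\langle x,\xi\rangle$ costs one query. If $x$ is efficient, it equals $v(S)-x(S)$, so
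$$\mathcal L(x)=R^2+\|x-\phi\|^2.\tag{5}$$

**Sparsity.** The map $H_s$ keeps the $s$ entries of largest magnitude. We use the norm $\|x\|_{(s)}=\|H_sx\|$ and the tail $\sigma=\|\phi-H_s\phi\|$. The main theorem of Parada et al. assumes $\sigma=0$. Their *sparse influence model* is the stronger assumption that $v(S)=v(S\cap T)$ for an unknown $T$ with $|T|\le s$.

## 3 A Query-Optimal Non-Adaptive Estimator

### 3.1 Truncated Sparse SHAP Algorithm

Let $\bar k=\min(k,n-k)$ and $t_k=\log(n/\bar k)$. Call a size $k$ *outer* if $\bar k\le s$, and *inner* otherwise. Define
$$\gamma_k=\min\Big\{1,\Big(\frac{\tau}{t_k}\Big)^{1/4}\Big\},\qquad M_k=\frac{\gamma_k}4\sqrt{\frac s\epsilon},\qquad w_k=\begin{cases}\bar k/s,&k\text{ outer},\\ \gamma_k/t_k+\Lambda/\ell,&k\text{ inner}.\end{cases}$$
Let $W=\sum_k\omega_kw_k$. The distribution $\pi$ picks size $k$ with probability $\omega_kw_k/W$, and then a uniform set of that size.

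**Proposition 1 (Sampling mass).** *We have $W\le C\Lambda$ and $\sum_k\omega_kt_k^{-2}\le C$.*

The proof is in Appendix A.

**Algorithm 1: Truncated Sparse SHAP**

1. Draw $m_0=\lceil Cs\ell\rceil$ pairs $(p,S)$ with $p$ uniform on $[0,1]$. Regress $v(S)-p\Delta$ on $\xi$ by orthogonal matching pursuit, as specified in Appendix A. Apply $\Pi$ to obtain $x^0$, and set $u=v-x^0$.
2. Let $m=\lceil Ws\ell/\epsilon\rceil$. Draw $40000m$ sets from $\pi$, and let $\hat\rho^2$ be twice the average of $Wu(S)^2/w_{|S|}$.
3. Draw $m$ further sets $S_j$ from $\pi$. Discard those of inner size with $|u(S_j)|>\hat\rho M_{|S_j|}$, and compute
$$\hat\psi=\frac Wm\sum_{j\text{ kept}}\frac{u(S_j)}{w_{|S_j|}}\,a_{S_j}.$$
4. Return $\tilde\phi=x^0+\hat\psi$.

All draws are independent and can be made before any value is seen.

### 3.2 Top-$s$ Concentration and Single-Run Accuracy

The first step reduces the game to one whose norm is comparable to the optimal residual.

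**Lemma 2 (Warm start).** *With probability at least $0.98$, $\|x^0-\phi\|^2\le C(R^2+\sigma^2)$.*

The main estimate concerns Steps 2 and 3. A single coordinate of the importance-sampling estimator can have very large variance, because $u$ may be concentrated on small coalitions containing that player. We show that after truncation, such coordinates have bounded total variance. The remaining coordinates concentrate well enough for a union bound.

**Lemma 3 (Top-$s$ concentration).** *For every centered $u$ and $\epsilon\in(0,1)$, with probability at least $0.94$,*
$$\|\hat\psi-\phi(u)\|_{(s)}\le C\sqrt\epsilon\,\|u\|_\omega .$$

The proofs are in Appendices A and B. Since $\phi(u)=\phi-x^0$ and $\|u\|_\omega^2=R^2+\|x^0-\phi\|^2$, the two lemmas give the following.

**Theorem 4 (Single-run guarantee).** *For every game, with probability at least $3/4$, Algorithm 1 satisfies $\|\tilde\phi-\phi\|_{(s)}^2\le C\epsilon(R^2+\sigma^2)$.*

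### 3.3 Confidence Amplification and Main Guarantee

We use the same selection rule as Parada et al., which goes back to Nemirovski and Yudin [1983], but apply it in the norm $\|\cdot\|_{(s)}$. Let $N$ be the least odd integer with $N\ge8\log(1/\delta)$. Run Algorithm 1 independently $N$ times with accuracy $c\epsilon$. Select the output $\tilde\phi$ that is the center of the smallest ball containing a majority of the outputs. Return $\hat\phi=\Pi H_{2s}\tilde\phi$.

**Theorem 5.** *Let $v$ be any game and $\epsilon,\delta\in(0,1)$. This estimator makes*
$$O\Big(\frac{s\ell\Lambda}{\epsilon}\log\frac2\delta\Big)$$
*non-adaptive queries and runs in time polynomial in $n$, $1/\epsilon$ and $\log(1/\delta)$. With probability at least $1-\delta$,*
$$\mathcal L(\hat\phi)\le(1+\epsilon)(R^2+\sigma^2)\le(1+\epsilon)\min_{x\text{ efficient},\ \|x\|_0\le s}\mathcal L(x).$$
*In particular, if $\phi$ is $s$-sparse, then $\|\mathbf Z\hat\phi-\mathbf y\|^2\le(1+\epsilon)\|\mathbf Z\phi-\mathbf y\|^2$.*

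The proof is in Appendix C.

## 4 An Adaptive Algorithm for the Sparse Influence Model

Suppose now that $v(S)=v(S\cap T)$ with $|T|\le s$. Given two sets with different values, binary search along a shortest path between them finds a member of $T$ in their symmetric difference, using at most $\lceil\log_2n\rceil$ queries. This lets us pay separately for locating players and for estimating their values.

Let $\mathbb Q$ draw $p\sim\mathrm{Beta}(\frac14,\frac14)$ and then include each player independently with probability $p$. The density of $p$ is $\zeta^{-3/4}/c_0$, where $c_0=\mathrm B(\frac14,\frac14)$.

**Algorithm 2: Adaptive Sparse SHAP**

1. Assign the players independently and uniformly to $g=\lceil1/\epsilon\rceil$ groups. Set $J=\emptyset$ and $m=\lceil s/\epsilon\rceil$.
2. Perform $m$ trials. In each, draw $(p,S)\sim\mathbb Q$ and query $v(S)$ and $v(S\cap J)$. If they differ:
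   - For each group $G$, form $S^G$ from $S$ by redrawing the coordinates in $G\setminus J$ with the same $p$, and query it.
   - Run a binary search between $S$ and each of the sets $S\cap J$ and $S^G$ whose value differs from $v(S)$. Then add the players found to $J$.
3. Compute $x^0$ as in Algorithm 1. Let $\tilde\phi$ be $x^0$ plus the average of $c_0\zeta^{-1/4}u_{\phi-x^0}\,\xi$ over $m$ fresh draws from $\mathbb Q$.
4. Set the coordinates of $\tilde\phi$ outside $J$ to zero, apply $\Pi$, and return the result.

The groups are examined in at most $s$ trials. Nevertheless, a change caused by any one group is detected with at least half the probability it would have if that group were examined in every trial.

**Theorem 6.** *In the sparse influence model, run Algorithm 2 with accuracy $c\epsilon$ and amplify it in the Euclidean norm. For all $\epsilon,\delta\in(0,1)$, this uses*
$$O\Big(\Big(\frac s\epsilon+s\log n\Big)\log\frac2\delta\Big)$$
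*queries and polynomial time, and $\mathcal L(\hat\phi)\le(1+\epsilon)\mathcal L(\phi)$ with probability at least $1-\delta$.*

The proof is in Appendix D.

## 5 Lower Bounds

Call an estimator *$\epsilon$-accurate* on a class if, for every game in the class, $\|\hat\phi-\phi\|^2\le\epsilon R^2$ with probability at least $3/4$. By (5), for efficient outputs this is the relative-error guarantee above.

**Theorem 7.** *There are constants $c,\epsilon_0>0$ with the following property. Let $2\le s\le n$ and $\epsilon\le\epsilon_0$, and consider a randomized estimator making at most $m$ queries.*

1. *If it is $\epsilon$-accurate on games with $s$-sparse Shapley vectors and $\epsilon\ge2^{-n/8}$, then $m\ge cs\ell/\epsilon$.*
2. *If it is also non-adaptive and $\epsilon\ge2^{-\sqrt n}$, then $m\ge cs\ell\Lambda/\epsilon$.*
3. *If it is $\epsilon$-accurate in the sparse influence model and $\epsilon\ge2^{-s/8}$, then $m\ge c(s/\epsilon+s\ell)$. If it is also non-adaptive, then $m\ge cs\ell/\epsilon$.*

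The proof is in Appendix E. Some lower limit on $\epsilon$ is needed, since $2^n$ queries determine $\phi$. The factor $\Lambda$ arises because a hard game can be placed at any of many dyadic coalition sizes, and a non-adaptive design must cover all of them.

## 6 Conclusion

The cost of relative-error estimation of sparse Shapley vectors is nearly linear in $s$, and we have determined it up to constants for non-adaptive estimators. Adaptivity gives no asymptotic gain when $2^{-s/8}\le\epsilon\le\epsilon_0$ and only $\phi$ is known to be sparse. It does help when the inactive players are dummies.

**Limitations and Future Directions.** The lower bounds concern constant confidence. For adaptive estimators, a factor $\Lambda$ remains between Theorems 5 and 7 when $\log(1/\epsilon)\gg s$. Theorem 6 has $\log n$ where the lower bound has $\log(en/s)$. We have not optimized constants or run experiments.

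## A Proofs of Proposition 1 and Lemma 2

For $j\ge1$ let $K_j=\{k:2^{-j-1}n<k\le2^{-j}n\}$. Since $1/\bar k\le\omega_k\le2/\bar k$, the sum $\sum_{k\in K_j}\omega_k$ is at most $C$. It is at least $1/4$ when $2^{-j}n\ge4$.

*Proof of Proposition 1.* Outer sizes contribute at most $4$ to $W$. Inner sizes have $\sum\omega_k\le4\ell$, so the term $\Lambda/\ell$ contributes at most $4\Lambda$. If $\bar k\in K_j$, then $t_k\asymp j$. The remaining contribution is therefore at most
$$C\sum_{j\ge1}j^{-1}\min\{1,(\tau/j)^{1/4}\}\le C\Lambda .$$
Likewise, $\sum_k\omega_kt_k^{-2}\le C\sum_jj^{-2}\le C$. ∎

*Proof of Lemma 2.* We use two published results.

- A matrix with $m_0\ge C\delta_0^{-2}d\log(en/d)$ independent isotropic subgaussian rows, scaled by $m_0^{-1/2}$, has order-$d$ restricted isometry constant at most $\delta_0$ with probability at least $0.99$. Here $C$ depends only on the subgaussian parameter [Foucart and Rauhut, 2013, Theorem 9.6].
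- There are universal constants $A\in\mathbb N$ and $\delta_0\in(0,1)$ such that, if $B$ has order-$(A+1)s$ restricted isometry constant at most $\delta_0$, then $As$ iterations of orthogonal matching pursuit on any $\mathbf c$ return an $As$-sparse $x'$ with $\|\mathbf c-Bx'\|\le C\|\mathbf c-Bx\|$ for all $s$-sparse $x$ [Zhang, 2011; Foucart and Rauhut, 2013, Theorem 6.25].

Let $B$ have rows $\sqrt{6/m_0}\,\xi^\top$, and let $\mathbf c$ have entries $\sqrt{6/m_0}\,(v(S)-p\Delta)$. Compute $x'$ as above, or by ordinary least squares if $(A+1)s\ge n$. The vector $\sqrt6\,\xi$ is isotropic, and it is subgaussian by Hoeffding's lemma. So the first result applies with $d=\min\{(A+1)s,n\}$.

For $x^*=H_s\phi$ we then have
$$\|x'-x^*\|\le C\|B(x'-x^*)\|\le C\|\mathbf c-Bx^*\|.$$
By (4) and $\zeta\le1/4$, we have $\mathbb E\|\mathbf c-Bx^*\|^2\le\frac32(R^2+\sigma^2)$. Markov's inequality finishes the proof, because $\|x^*-\phi\|=\sigma$ and $\Pi$ does not increase the distance to $\phi$. ∎

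## B Top-$s$ concentration

We repeatedly use $e^x\le1+x+x^2e^{|x|}$.

### B.1 Truncation at a fixed coalition size

Part (i) of the next lemma is a level-one inequality in the spirit of Talagrand [1996]. It uses a weak form of the Bernoulli bound of Kearns and Saul [1998].

**Lemma 8.** *Fix $k$ and write $t=t_k$. Let $b,M>0$ and suppose $\mathbb E_ku^2\le b$. Put $\bar u=u\mathbf 1\{|u|\le M\}$ and $y=\log(e+M^2/b)$.*

*(i) $\|\mathbb E_k[(u-\bar u)a_S]\|_{(s)}\le\frac bM\min\{\sqrt s,\,10\sqrt{y/t}\}$.*

*(ii) The set $I=\{i:\mathbb E_k[\bar u^2a_{S,i}^2]>8be^{-t/2}\}$ satisfies $\sum_{i\in I}\mathbb E_k[\bar u^2a_{S,i}^2]\le8by/t$.*

*Proof.* Complementing $S$ negates $a_S$, so assume $p=k/n=e^{-t}\le1/2$. If the entries of $\lambda$ all have the same sign, then
$$\mathbb E_ke^{\langle\lambda,z_S\rangle}\le\prod_i(1-p+pe^{\lambda_i}).\tag{6}$$
For $\lambda\ge0$, expand $\prod_i(1+(e^{\lambda_i}-1)z_{S,i})$ and use $\mathbb P_k(A\subseteq S)\le p^{|A|}$. For $\lambda\le0$, apply the same argument to the complement of $S$.

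(i) A Bernoulli($p$) variable $z$ satisfies $\log\mathbb Ee^{\lambda(z-p)}\le2\lambda^2/t$. Indeed, the left side is at most $p\lambda^2e^{|\lambda|}\le\lambda^2e^{-t/2}$ when $|\lambda|\le t/2$, and it is always at most $|\lambda|$. Splitting a vector $\lambda$ by sign, Cauchy–Schwarz and (6) give $\mathbb E_ke^{\langle\lambda,a_S\rangle}\le e^{4\|\lambda\|^2/t}$.

For a unit vector $x$, the variable $Q=\sqrt t\,|\langle x,a_S\rangle|$ therefore satisfies $\mathbb P(Q>q)\le2e^{-q^2/16}$. Integrating gives
$$\mathbb E(Q-4\sqrt y)_+^2\le32e^{-y}\le32b/M^2 .$$
Since $\mathbb E_k|u-\bar u|\le b/M$,
$$\mathbb E_k[|u-\bar u|Q]\le4\sqrt y\,\frac bM+\sqrt b\,\frac{\sqrt{32b}}M\le10\sqrt y\,\frac bM .$$
This proves the second bound, even in the Euclidean norm. The first follows from $\|a_S\|_\infty\le1$.

(ii) Let $N=|S\cap I|$. By (6), $\mathbb E_ke^{tN/2}\le e^{\sqrt p|I|}$. Using $x_+\le e^x$, we get $\mathbb E_k(tN/2-\sqrt p|I|-y)_+\le e^{-y}$. Hence
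$$\tfrac t2\,\mathbb E_k[\bar u^2N]\le b(\sqrt p|I|+y)+M^2e^{-y}\le b(\sqrt p|I|+2y).$$
Let $\Sigma$ be the sum in (ii). Since $a_{S,i}^2\le z_{S,i}+p^2$ and $2/t<3$,
$$\Sigma\le4b\sqrt p\,|I|+4by/t\le\Sigma/2+4by/t .\qquad∎$$

### B.2 A maximal inequality

**Lemma 9.** *Let $Z$ be a sum of $m$ independent copies of $Y-\mathbb EY$, where $Y$ is a bounded random vector in $\mathbb R^n$. For $\lambda>0$ put $\nu_i=m\,\mathbb E[\lambda^2Y_i^2e^{\lambda|Y_i|}]$. With probability at least $0.99$,*
$$\|Z\|_{(s)}\le\frac{\sqrt s}\lambda\log\Big(e+\frac{200}s\sum_i(e^{\nu_i}-1)\Big).$$

*Proof.* We have $\mathbb Ee^{\pm\lambda Z_i}\le e^{\nu_i}$. Thus $D_i=2(\cosh\lambda Z_i-1)\ge0$ has mean at most $2(e^{\nu_i}-1)$. Also $\lambda|Z_i|\le\log(e+D_i)$. The function $\log^2(e+x)$ is increasing and concave on $[0,\infty)$. Averaging over the $s$ largest coordinates gives
$$\frac{\lambda^2}s\|Z\|_{(s)}^2\le\log^2\Big(e+\frac1s\sum_iD_i\Big).$$
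Apply Markov's inequality to $\sum_iD_i$. ∎

### B.3 Proof of Lemma 3

**Step 1: reduce to a known scale.** Let $V(S)=Wu(S)^2/w_{|S|}$, so that $\mathbb E_\pi V=\|u\|_\omega^2$. Set $\alpha=1/(100m)$, and choose $V_*\ge0$ with $\pi(V>V_*)\le\alpha\le\pi(V\ge V_*)$. Let $\mathcal B=\{V>V_*\}$, and let $u'$ equal $u$ off $\mathcal B$ and zero on $\mathcal B$.

The variable $\min(V,V_*)$ has mean $\mu\ge\max\{\|u'\|_\omega^2,\alpha V_*\}$ and variance at most $V_*\mu\le\mu^2/\alpha$. By Chebyshev's and Markov's inequalities, with probability at least $0.98$,
$$\|u'\|_\omega^2\le\hat\rho^2\le200\|u\|_\omega^2 .$$
Condition on such a value of $\hat\rho$. We have $\|a_S\|_{(s)}^2\le\min(s,\bar k)\le s\ell w_k$ for $|S|=k$. So (2) and Cauchy–Schwarz give
$$\|\phi(u-u')\|_{(s)}\le\|u\|_\omega\sqrt{s\ell W\pi(\mathcal B)}\le\sqrt\epsilon\,\|u\|_\omega .$$
With probability at least $0.99$, the last $m$ samples avoid $\mathcal B$. In that case $\hat\psi$ equals the estimate computed from $u'$, which is exact if $\hat\rho=0$.

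After rescaling, it suffices to prove the following: if $\|u\|_\omega\le1=\hat\rho$, then the error is at most $C\sqrt\epsilon$ with probability at least $0.97$.

**Step 2: bound the bias.** Put $\vartheta=\sqrt{\epsilon/s}$, so that $W/m\le\vartheta^2/\ell$ and $M_k=\gamma_k/(4\vartheta)$. At each inner size, apply Lemma 8 with $M_k$ and $b_k=\mathbb E_ku^2+t_k^{-2}$, obtaining $\bar u$, $y_k$ and $I_k$. Proposition 1 gives $\sum_k\omega_kb_k\le C$. Moreover,
$$y_k\le\log(s/\epsilon)+\log(e+t_k^2)\le s\tau+C\sqrt{t_k}.$$
Thus $y_k/t_k\le Cs\tau$ always, and $y_k/t_k\le Cs\gamma_k^2$ when $t_k>\tau$. When $t_k\le\tau$ we have $\gamma_k=1$. In both cases the minimum in Lemma 8(i) is at most $C\sqrt s\,\gamma_k$, so
$$\|\mathbb E\hat\psi-\phi(u)\|_{(s)}\le C\sum_{k\text{ inner}}\omega_k\frac{b_k}{M_k}\sqrt s\,\gamma_k\le C\sqrt\epsilon .$$

We now split each summand of $\hat\psi$ into three parts and bound the fluctuation of each.

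**Step 3: outer sizes.** The centered sum over outer sizes has expected squared Euclidean norm at most
$$\frac Wm\sum_{k\text{ outer}}\frac{\omega_k}{w_k}\,\bar k\,\mathbb E_ku^2\le\frac{Ws}m\le\epsilon .$$
Its norm is therefore at most $10\sqrt\epsilon$ with probability at least $0.99$.

**Step 4: light coordinates.** For a sample of size $k$, let
$$Y_i=\frac W{mw_k}\,\bar u(S)\,a_{S,i}\,\mathbf 1\{k\text{ inner},\ i\notin I_k\}.$$
Take $\lambda=\ell/\vartheta$. Then $\lambda|Y_i|\le\gamma_k/(4w_k)\le t_k/4$, and
$$\nu_i\le\ell\sum_{k\text{ inner}}\frac{\omega_k}{w_k}\,8b_ke^{-t_k/2}e^{t_k/4}\le C\ell .$$
The last inequality uses $w_k\ge\gamma_k/t_k\ge ce^{-t_k/4}$. With probability at least $0.99$, Lemma 9 bounds the centered sum by
$$\frac{\sqrt\epsilon}\ell\log\Big(e+\frac{200n}se^{C\ell}\Big)\le C\sqrt\epsilon .$$

**Step 5: heavy coordinates.** Define $Y_i$ in the same way with $i\in I_k$, and take $\lambda=\Lambda/\vartheta$. Since $w_k\ge\Lambda/\ell$, we have $\lambda|Y_i|\le1/4$ and $\lambda^2W/(mw_k)\le\Lambda$. Hence
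$$\nu_i\le2\Lambda\sum_{k\text{ inner}}\omega_k\,\mathbb E_k[\bar u^2a_{S,i}^2]\,\mathbf 1\{i\in I_k\}\le2\Lambda .$$
Summing the middle expression over $i$ and using Lemma 8(ii),
$$\sum_i\nu_i\le16\Lambda\sum_{k\text{ inner}}\omega_kb_ky_k/t_k\le C\Lambda s\tau .$$
Now use $e^\nu-1\le\nu e^\nu$ and $\tau\le e^\Lambda$. With probability at least $0.99$, Lemma 9 bounds the centered sum by
$$\frac{\sqrt\epsilon}\Lambda\log\big(e+C\Lambda\tau e^{2\Lambda}\big)\le C\sqrt\epsilon .$$

Adding the bounds from Steps 2–5 proves the lemma. ∎

## C Proof of Theorem 5

**Step 1: selection.** Suppose each run is within distance $\rho$ of $\phi$, in some fixed norm, with probability at least $3/4$. By Hoeffding's inequality, a majority of the runs are this close with probability at least $1-e^{-N/8}\ge1-\delta$. The selected ball then has radius at most $2\rho$ and contains one of these runs. So its center is within $3\rho$ of $\phi$.

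By Theorem 4, a small enough $c$ gives $d^2\le\epsilon(R^2+\sigma^2)/9$, where $d=\sqrt2\,\|\tilde\phi-\phi\|_{(s)}$. This $d$ bounds the error on any $2s$ coordinates.

**Step 2: thresholding.** If $2s\ge n$, then $\|H_{2s}\tilde\phi-\phi\|\le d$. Otherwise, let $I$ index the $2s$ largest entries of $\tilde\phi$, and let $T$ index the $s$ largest entries of $\phi$. Since $|I\setminus T|\ge2|T\setminus I|$, we have $\|\tilde\phi_{T\setminus I}\|\le\|\tilde\phi_{I\setminus T}\|/\sqrt2$. Therefore
$$\|\phi_{T\setminus I}\|^2\le\big(\|\phi_{I\setminus T}\|/\sqrt2+2d\big)^2\le\|\phi_{I\setminus T}\|^2+8d^2,$$
and
$$\|H_{2s}\tilde\phi-\phi\|^2\le d^2+\sigma^2+\|\phi_{T\setminus I}\|^2-\|\phi_{I\setminus T}\|^2\le\sigma^2+9d^2 .$$

**Step 3: efficiency and cost.** Applying $\Pi$ does not increase this distance, so (5) gives the first inequality of the theorem. The second follows from (5), because every $s$-sparse $x$ has $\|x-\phi\|\ge\sigma$. Proposition 1 gives the query count. The computation consists of sampling, averaging, sorting and $O(Ns)$ least-squares solves. ∎

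## D Proof of Theorem 6

It suffices to show that, for $\epsilon$ below a universal constant, one run has $\|\hat\phi-\phi\|^2\le C\epsilon R^2$ with probability at least $3/4$. Equation (5) and Step 1 of Appendix C then finish the proof.

**Step 1: query count.** We always have $J\subseteq T$. A trial with $v(S)\ne v(S\cap J)$ finds a new player, so there are at most $s$ such trials. All searches against sets $S^G$ find distinct players, so there are at most $s$ of those as well. The trials thus cost at most $2m+sg+2s\lceil\log_2n\rceil$ queries. The rest costs $m+O(s\ell)$.

**Step 2: moments.** Under $\mathbb Q$, put $U_h=c_0\zeta^{-1/8}u_h$ and $X=\zeta^{-1/8}\xi$. For a unit vector $x$, Rosenthal's inequality gives $\mathbb E^p\langle x,\xi\rangle^8\le C(\zeta^4+\zeta)$. Together with (4), this yields
$$\mathbb E[U_hX]=h,\qquad\mathbb EU_h^2=c_0(R^2+\|h\|^2),\qquad\mathbb E\langle x,X\rangle^8\le C.\tag{7}$$
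Let $V_i=\mathbb E[U_0^2X_i^2]=c_0\int_0^1\zeta^{-5/4}\,\mathbb E^p[r^2\xi_i^2]\,dp$. We claim that
$$\mathbb E[U_h^2X_i^2]\le2V_i+C\|h\|^2,\qquad\sum_{i\in T}V_i\le CsR^2.\tag{8}$$
The first bound follows from $\mathbb E^p[\langle h,\xi\rangle^2\xi_i^2]\le\zeta\|h\|^2$.

For the second, let $d=|T|$. The residual $r$ depends only on $A=S\cap T$, and it vanishes for $A=\emptyset$ and $A=T$. If $|A|=k\in[1,d-1]$, then $r(A)^2$ has coefficient $\mathrm B(k,d-k)$ in $R^2$, by (3). We also have
$$\zeta^{-1/4}\sum_{i\in T}\xi_i^2\le kp^{-1/4}+(d-k)(1-p)^{-1/4}.$$
So the coefficient of $r(A)^2$ in $\sum_{i\in T}V_i$ is at most
$$c_0\big[k\,\mathrm B(k-\tfrac14,d-k)+(d-k)\,\mathrm B(k,d-k-\tfrac14)\big]\le Cd\,\mathrm B(k,d-k),$$
using $\Gamma(x-\frac14)/\Gamma(x)\asymp x^{-1/4}$ for $x\ge1$. This proves (8).

**Step 3: progress in each group.** For a given $J$, let $A_G$ be the event $v(S)\ne v(S^G)$, and let $\eta_G=\mathbb P(A_G)$. Then
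$$1-\eta_G=\mathbb E\sum_a\mathbb P\big(v(S)=a\ \big|\ p,\ (z_{S,i})_{i\notin G\setminus J}\big)^2 .$$
By Jensen's inequality, $\eta_G$ cannot increase as $J$ grows.

On $A_G$, at least one of $v(S)$ and $v(S^G)$ differs from $v(S\cap J)=v(S^G\cap J)$. The sets $S$ and $S^G$ are exchangeable. Hence a trial finds a new member of $G$ with probability at least $\eta_G/2$.

From now on, $J$ and $\eta_G$ denote their final values. Fix the partition and put $s_G=|G\cap T|$. If $\eta_G>x$, then every trial had conditional success probability at least $x/2$, yet at most $s_G$ trials succeeded. Coupling with independent coins gives, for $4s_G/m\le x\le1$,
$$\mathbb P(\eta_G>x)\le\mathbb P\big(\mathrm{Bin}(m,x/2)\le s_G\big)\le e^{-mx/16}.$$
Also $\eta_G=0$ when $s_G=0$. Integrating,
$$\mathbb E[\eta_G^2\mid\text{partition}]\le Cs_G^2/m^2.\tag{9}$$

**Step 4: the missed players.** Let $h$ equal $\phi$ off $J$ and zero on $J$. For a fresh draw, write $U=U_h(p,S)$ and $U^G=U_h(p,S^G)$. Since $u_h=v(S)-\phi(S\cap J)-p\langle h,\mathbf 1\rangle$, we have $U=U^G$ outside $A_G$. Given $p$, the vector $X_{G\setminus J}$ has mean zero and is independent of $S^G$. So for $\chi$ the identity or a truncation,
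$$\mathbb E[\chi(U)X_{G\setminus J}]=\mathbb E\big[\mathbf 1_{A_G}(\chi(U)-\chi(U^G))X_{G\setminus J}\big].\tag{10}$$

*Case $s\le g$.* Let $i\in T\setminus J$ lie in group $G=G(i)$. Then $\mathbb E[(U^G)^2X_i^2]=\mathbb E[U^2\zeta^{3/4}]\le\mathbb EU^2$. Cauchy–Schwarz in (10), with (7) and (8), gives
$$h_i^2\le C\eta_{G(i)}\big(V_i+R^2+\|h\|^2\big).$$
By (9), every $i\in T$ has $\mathbb E\eta_{G(i)}\le C(1+s/g)/m\le C\epsilon/s$. Apply Markov's inequality to $\sum_{i\in T}\eta_{G(i)}(V_i+R^2)$ and to $\sum_{i\in T}\eta_{G(i)}$. With probability at least $0.98$,
$$\|h\|^2\le C\epsilon(R^2+\|h\|^2).\tag{11}$$

*Case $s>g$.* Let $\rho^2=\mathbb EU^2$, $M=\epsilon^{-2/3}\rho$ and $\chi(U)=U\mathbf 1\{|U|\le M\}$. Hölder's inequality, (7) and (10) give
$$\|\mathbb E[(U-\chi(U))X]\|\le C\rho\,\mathbb P(|U|>M)^{3/8}\le C\rho\sqrt\epsilon,\qquad\|\mathbb E[\chi(U)X_{G\setminus J}]\|\le CM\eta_G^{7/8}.$$
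The sets $G\setminus J$ partition $[n]\setminus J$, so
$$\|h\|^2\le C\rho^2\Big(\epsilon+\epsilon^{-4/3}\sum_G\eta_G^{7/4}\Big).$$
Here $\mathbb Es_G^2\le2(s/g)^2$, so (9) gives $\mathbb E\eta_G^2\le C\epsilon^4$. By Jensen's inequality, $\mathbb E\sum_G\eta_G^{7/4}\le Cg\epsilon^{7/2}\le C\epsilon^{5/2}$. Since $\frac52-\frac43>1$, Markov's inequality again yields (11) with probability at least $0.98$.

For small $\epsilon$, (11) implies $\|h\|^2\le C\epsilon R^2$.

**Step 5: the found players.** With probability at least $0.98$, Lemma 2 gives $\|x^0-\phi\|^2\le CR^2$. For such $x^0$, (7) and (8) give
$$\mathbb E\|(\tilde\phi-\phi)_T\|^2\le CsR^2/m\le C\epsilon R^2 .$$
Since $J\subseteq T$, the output satisfies $\|\hat\phi-\phi\|^2\le\|(\tilde\phi-\phi)_T\|^2+\|h\|^2$. One more use of Markov's inequality completes the proof. ∎

## E Proof of Theorem 7

Taking $\epsilon_0$ small forces $n$ to be large, and in part 3 it forces $s$ to be large. We may assume that no query is repeated. We may also assume $m\le n^2/\epsilon$, since otherwise the bounds hold. Put $q=\lceil s/64\rceil$ and $\eta=C_1\epsilon\le1$, where $C_1$ is a large constant fixed before $\epsilon_0$.

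### E.1 Hidden sign vectors

A *sign vector* $\theta$ has $q$ entries $+1$, $q$ entries $-1$, and zeros elsewhere. Suppose a centered game $u$ is invariant under permutations within each sign class, and changes sign when the two classes are swapped. By symmetry and linearity of the Shapley value, and by (2) and (3),
$$\phi(u)=\kappa\theta,\qquad2q\kappa=\sum_k\omega_k\mathbb E_k[u\,\langle\theta,z_S\rangle]=\int_0^1\mathbb E^p[u\,\langle\theta,z_S\rangle]\frac{dp}\zeta.\tag{12}$$

Suppose next that the coordinates of $z_S$ on the support of $\theta$ are exchangeable, and that two of them differ with probability $\beta$. Then
$$\mathbb E|\langle\theta,z_S\rangle|\ge\beta\sqrt{q/3}.\tag{13}$$
To see this, match the two classes and condition on which $N\le q$ pairs are split by $S$. The inner product is then a sum of $N$ independent signs. By Khintchine's inequality, its mean absolute value is at least $\sqrt{N/3}\ge N/\sqrt{3q}$.

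The next lemma is Fano's inequality for approximate recovery, as in Duchi and Wainwright [2013].

**Lemma 10.** *Given side information $\Xi$, let $\theta$ be a uniform sign vector supported in a set $\Omega$ that is determined by $\Xi$ and has fixed size $|\Omega|\ge\max\{16q,1024\}$. Suppose a function of $(Y,\Xi)$ is within squared distance $q/8$ of $\theta$ with probability at least $1/2$. Then the conditional Shannon entropy satisfies*
$$\mathrm{Ent}(Y\mid\Xi)\ge\frac q{16}\log\frac{|\Omega|}q .$$

*Proof.* Two sign vectors in one such ball are at squared distance at most $q/2$, so they share at least $q/2$ positive coordinates. Each ball thus has conditional probability at most $2^q(q/|\Omega|)^{q/2}$. Data processing applied to the success indicator gives
$$I(\theta;Y\mid\Xi)\ge\frac q4\log\frac{|\Omega|}{4q}-\log2 .$$
The size assumption gives $q\log\frac{|\Omega|}{4q}\ge\log\frac{|\Omega|}4\ge8\log2$ and $\log\frac{|\Omega|}{4q}\ge\frac12\log\frac{|\Omega|}q$. ∎

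Below, $Y$ is always the sequence of answers.

### E.2 Restoring exact sparsity

Our random games have sparse Shapley vectors only in expectation. A hidden correction makes the sparsity exact.

**Lemma 11.** *Let $F$ be a random game with independent bounded values that vanishes unless $k_0\le|S|\le n/2$. Suppose that $\phi(\mathbb EF)$ is $s$-sparse and $\binom{n-2}{k_0-1}\ge20n^2(m+n^2)$. Run on $F$ an $m$-query estimator that is $\epsilon$-accurate on games with $s$-sparse Shapley vectors. With probability at least $1/2$,*
$$\|\hat\phi-\phi(\mathbb EF)\|^2\le30\epsilon\,\mathbb E\|F\|_\omega^2 .$$

*Proof.* The vector $x=\phi(F)-\phi(\mathbb EF)$ sums to zero. Independence and (2) give $\mathbb E\|x\|^2\le\mathbb E\|F\|_\omega^2/\binom n{k_0}$.

For $i<n$ and $j\le n$, draw independent uniform $(k_0-1)$-subsets $A_{ij}$ of $[n]\setminus\{i,n\}$. Let $\delta_A$ be the indicator game of the single coalition $A$, and put $\omega_*=\omega_{k_0}/\binom n{k_0}$. Define
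$$D=\frac1{n\omega_*}\sum_{i<n}\sum_{j\le n}x_i\big(\delta_{A_{ij}\cup\{i\}}-\delta_{A_{ij}\cup\{n\}}\big).$$
By (2), $\phi(D)=\sum_{i<n}x_i(\mathbf e_i-\mathbf e_n)=x$. Hence $\phi(F-D)=\phi(\mathbb EF)$, and the estimator's guarantee applies to $F-D$.

The run on $F$ is independent of the sets $A_{ij}$. So, except with probability $2n^2(m+n^2)/\binom{n-2}{k_0-1}\le0.1$, the coalitions appearing in $D$ are distinct and none of them is queried. In that case the runs on $F$ and on $F-D$ coincide. Also, since $n\omega_{k_0}\ge4$,
$$\|D\|_\omega^2\le\frac{2\|x\|^2}{n\omega_*}\le\frac12\binom n{k_0}\|x\|^2 .$$
The optimal loss of $F-D$ is then at most $\|F-D\|_\omega^2\le2\|F\|_\omega^2+\binom n{k_0}\|x\|^2$. By Markov's inequality, the last expression is at most $30\,\mathbb E\|F\|_\omega^2$ with probability at least $0.9$. The conclusion holds with probability at least $0.75-0.1-0.1$. ∎

We apply the lemma, for each fixed $\theta$ and $\Omega$, to games of the form
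$$F(S)=B_S\,\mathbf 1\{S\in\mathcal E\}\operatorname{sgn}\langle\theta,z_S\rangle .$$
The mask bits $B_S\sim\mathrm{Bernoulli}(\beta_{|S|})$ are independent, and $\beta_k=0$ outside one window $K_j$. Write $\alpha_k=\mathbb P_k(\mathcal E)$. In each construction, (12) applies to $\mathbb EF$, with a value $\kappa>0$ that does not depend on $\theta$ or $\Omega$, and
$$\kappa^2q\ge c\eta\,\mathbb E\|F\|_\omega^2.\tag{14}$$
For large $C_1$, Lemma 11 then shows that $\hat\phi/\kappa$ meets the hypothesis of Lemma 10. The side information $\Xi$ consists of the estimator's random seed, the mask and $\Omega$.

The size condition of Lemma 11 holds for large $n$, because $\binom{n-2}{k_0-1}\ge2^{k_0-1}$. We will have $k_0>n/4$ in part 1 and $k_0>n^{3/4}/2$ in part 2.

### E.3 Proof of part 1

Take $\Omega=[n]$, let $\mathcal E$ contain all sets, and put $\beta_k=\eta$ on $K_1$. Then $\mathbb E\|F\|_\omega^2\le C\eta$. By (12) and (13), $\kappa\ge c\eta/\sqrt q$. So (14) holds.

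The mask bit of a new query is $1$ with probability at most $\eta$, whatever the earlier answers were. Given $\Xi$ and those answers, the next answer has entropy at most $\log3$ if this bit is $1$, and entropy zero otherwise. Thus $\mathrm{Ent}(Y\mid\Xi)\le m\eta\log3$. Lemma 10 gives $m\ge cs\ell/\epsilon$. ∎

### E.4 Proof of part 2

If $\tau$ is at most a large constant $\tau_0$, part 1 suffices. Assume $\tau>\tau_0$. Then $s\le\log(1/\epsilon)\le\sqrt n$, so $\ell\asymp\log n$. Let $m_j$ be the expected number of queries with size in $K_j$. By non-adaptivity, $m_j$ does not depend on the game, and $\sum_jm_j\le m$.

Fix $1\le j\le\min\{\tau^{1/3},\frac14\log_2n\}$ and put $b=q\lceil\tau^{1/3}\rceil$. For large $\tau_0$,
$$6bj\le12s\tau^{2/3}\le\tfrac12\log(1/\epsilon).$$
In particular, $4b\le\sqrt n\le k$ for all $k\in K_j$. Expose up to $2b$ coordinates of a uniform $k$-set one at a time. Each takes a prescribed value with conditional probability at least $k/(2n)\ge2^{-3j}$. So for $b'\le b$, any pattern on $2b'$ coordinates has probability at least
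$$2^{-6b'j}\ge\sqrt\epsilon\ge\eta.\tag{15}$$
This ensures $\beta_k\le1$ in both constructions below.

**Step 1: a hidden conjunction.** Take $\Omega=[n]$, $\mathcal E=\{|\langle\theta,z_S\rangle|=q\}$ and $\beta_k=\eta/(q\alpha_k)$ on $K_j$. Then
$$2\kappa=\mathbb E\|F\|_\omega^2=\frac\eta q\sum_{k\in K_j}\omega_k,$$
so (14) holds. Given $\Xi$, the queries are fixed and $\theta$ is uniform. A query $S$ of size $k\in K_j$ therefore has answer entropy at most $B_S\,\alpha_k\log(2e/\alpha_k)$. By (15), $\alpha_k\ge2^{-6qj}$, so this has mean at most $C\eta j$. Lemma 10 gives
$$m_j\ge\frac{cs\ell}{j\epsilon}.\tag{16}$$

**Step 2: a hidden block.** Take $\Omega$ uniform among sets of size $2b$, $\mathcal E=\{|S\cap\Omega|=b\}$ and $\beta_k=\eta/\alpha_k$ on $K_j$. Then $\mathbb E\|F\|_\omega^2\le C\eta$. Applying (13) conditionally on $\mathcal E$ gives $\kappa\ge c\eta/\sqrt q$, so (14) holds.

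A fixed query with size in $K_j$ has both $B_S=1$ and $S\in\mathcal E$ with probability $\eta$, and this event is determined by $\Xi$. Hence $\mathrm{Ent}(Y\mid\Xi)\le m_j\eta\log3$. Lemma 10 gives
$$m_j\ge\frac{cs\log\tau}\epsilon.\tag{17}$$

**Step 3: sum over sizes.** If $\tau^{1/3}\le\frac14\log_2n$, sum (16) over $j\le\tau^{1/3}$. Otherwise, sum (17) over $j\le\frac14\log_2n$. In both cases $m\ge cs\ell\log\tau/\epsilon$, and $\log\tau\asymp\Lambda$. ∎

### E.5 Proof of part 3

By (3), adding dummy players does not change $R$. An estimator for the sparse influence model therefore gives one for all games on $s$ players. Part 1 with $n=s$ yields $m\ge cs/\epsilon$.

For the other bounds, let $d=\lceil s/2\rceil$ and $\Omega=[n]\setminus[d]$. For each integer $k\in(d/4,d/2]$, choose a uniformly random family of $\lceil\eta\binom dk\rceil$ subsets of $[d]$ of size $k$. Let $\mathcal F$ be the union of these families. Since $\binom dk\ge2^{s/8}\ge1/\eta$, each family has density between $\eta$ and $2\eta$. With $\theta$ a uniform sign vector on $\Omega$, define
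$$v(S)=\mathbf 1\{S\cap[d]\in\mathcal F\}\operatorname{sgn}\langle\theta,z_S\rangle .$$
This game depends on at most $d+2q\le s$ players. By (3),
$$R^2\le\|v\|_\omega^2\le2\eta\sum_{d/4<k\le d/2}\frac d{k(d-k)}\le C\eta .$$
Apply (12), and (13) with $\beta=2\zeta$. For uniform $p$, the size $|S\cap[d]|$ is uniform on $\{0,\dots,d\}$, so
$$2q\kappa\ge2\sqrt{q/3}\int_0^1\mathbb P^p(S\cap[d]\in\mathcal F)\,dp\ge c\eta\sqrt q .$$
The value $\kappa$ depends on $\mathcal F$ only through the family sizes, which are fixed. For large $C_1$ we have $\epsilon R^2\le\kappa^2q/8$. So Lemma 10 applies to $\hat\phi/\kappa$, with $\Xi$ consisting of the seed and $\mathcal F$, and gives $\mathrm{Ent}(Y\mid\Xi)\ge cs\ell$.

Every answer lies in $\{-1,0,1\}$, so $m\ge cs\ell$. Together with $m\ge cs/\epsilon$, this proves the adaptive bound. For a non-adaptive estimator, each query satisfies $S\cap[d]\in\mathcal F$ with probability at most $2\eta$. Then $\mathrm{Ent}(Y\mid\Xi)\le2m\eta\log3$, and $m\ge cs\ell/\epsilon$. ∎
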